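# Exact minimax constants for goodness of fit tests and $L_2$-error bounds under monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing a simple hypothesis $\lambda=\lambda_0$ against all bounded monotone alternatives at a given $L_2$-distance. For every monotone $\lambda_0$, we determine the exact limit of the minimax power in the white noise, Gaussian regression and (positive) density models. The critical distance is an explicit constant times $n^{-2/5}$. It is attained by a quadratic statistic with kernel $3(1-|s|)_+(1-2|s|)$, and the least favorable alternatives are random staircases generated by a Markov renewal process. In the white noise model we also construct a confidence bound for the $L_2$-error of the smoothed Grenander-type estimator that is valid for all bounded monotone functions. At smooth strictly decreasing functions it has order $n^{-2/5}$, and its square exceeds the true squared error by the least possible amount, which is the square of the critical distance.

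**MSC 2020 subject classifications:** Primary 62G10, 62G15; secondary 62G20, 60K15.

**Keywords and phrases:** monotone function, sharp minimax testing, honest confidence ball, smoothed Grenander-type estimator, Markov renewal process.

## 1. Introduction

Monotonicity is often the only thing one is prepared to assume about a regression curve or a density. Estimators that use nothing else go back to [14] and [4], and converge at rate $n^{-1/3}$. If the function also has two derivatives, combining isotonization with kernel smoothing improves the rate to $n^{-2/5}$; see [21] and [20].

The global errors of these estimators are asymptotically normal. For Grenander-type estimators this was shown in [15] and [11], and for smooth isotonic estimators by Lopuhaä and Musta [19]. Such results are motivated by goodness of fit testing, but they leave two statistical questions open. First, they give the null distribution of one particular statistic, and do not say how powerful a test against monotone alternatives can be. Second, the centering in [19] involves $\lambda''$, whose existence is an additional assumption. One would like to know whether the accuracy $n^{-2/5}$ can be certified from the data when only monotonicity is known.

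For ellipsoids of smooth functions, the exact asymptotic minimax power was found by Ermakov [13]; see [18] for the general theory. It rests on priors with independent symmetric coordinates in a suitable basis, and the monotone cone does not have this structure. Against monotone alternatives, the test based on the $L_1$-error of the isotonic estimator was studied in [12], and the exponent $2/5$ appears for $L_1$-separation in [9]. Wei, Wainwright and Guntuboyina [25] find the $L_2$-separation up to constant factors for a constant null function, and bound it from above for step functions. The power of the likelihood ratio test under convex constraints is studied in [17]. To our knowledge, no exact minimax constant for $L_2$-separation is known under monotonicity.

Confidence balls in $L_2$ are known to adapt to twice the smoothness that is assumed for coverage [5, 22], and we borrow from this literature the idea of estimating the distance to a pilot estimator. Under monotonicity, confidence bands, intervals and balls were constructed in [10], [6] and [2]. At a smooth function with negative derivative, their size is at least of order $n^{-1/3}$.

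In this paper we answer both questions for the $L_2$-distance, including the constants. Let $v$ be the variance function of the model, so that $v=\sigma^2$ in regression and $v=\lambda_0$ for a density, and let $z_\alpha$ be the upper standard normal $\alpha$-quantile. For every nonincreasing $\lambda_0$, the smallest distance at which a level $\alpha$ test has power $1-\beta$ against all monotone alternatives is $(\rho_*+o(1))n^{-2/5}$, where
$$
\rho_*^5=\frac{15}{4}\,(z_\alpha+z_\beta)^2\left(\int_0^1|\lambda_0'(t)|^{2/3}v(t)^{4/3}\,dt\right)^{3/2}. \tag{1}
$$
Here $\lambda_0'$ is the derivative almost everywhere. Flat parts, jumps and a singular component are all allowed.

The same constant governs the second question. We construct a confidence ball around the smoothed Grenander-type estimator with asymptotic coverage at least $1-\alpha$, uniformly over the monotone class. At a smooth strictly decreasing function, its squared radius exceeds the true squared error by at most $\rho_*^2n^{-4/5}$, with limiting probability $1-\beta$. No ball with uniform coverage does better, whichever rate $n^{-2/5}$ estimator is used as its center.

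The upper bound comes from the fact that $\iint\varphi(s-t)\,d\lambda(s)\,d\lambda(t)\ge0$ for monotone $\lambda$ and nonnegative $\varphi$. The main difficulty is to show that, for the right $\varphi$, this loses nothing. That requires a random monotone function with one specific compactly supported covariance, which we construct explicitly.

Section 2 introduces the model and notation. Section 3 contains the inequality and the extremal process. The testing problem is solved in Section 4, and the error bound is obtained in Section 5. Section 6 transfers the testing result to regression and densities. Two proofs are postponed to Section 7.

## 2. Assumptions and notations

Fix $M>0$ and let $\mathcal M$ be the class of nonincreasing functions $\lambda:[0,1]\to[0,M]$. The value of $M$ does not enter the limits. Put $\Lambda(t)=\int_0^t\lambda$. We use the following assumptions.

- **(A1)** We observe $\Lambda_n=\Lambda+n^{-1/2}W\circ L$ on $[0,1]$. Here $W$ is a Brownian motion, and $L$ is known, with $L(0)=0$ and a continuous, strictly positive derivative $v=L'$.
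- **(A2)** $\lambda$ is twice continuously differentiable on $[0,1]$, with $\lambda'<0$ and $0<\lambda<M$.

Model (A1) is the Gaussian version of the setup in [11] and [19], and is in force in Sections 4, 5 and 7. Assumption (A2) is needed only in Theorem 5.1(ii). Procedures may be randomized.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $\Phi$ for the standard normal distribution function. Constants $C$ may change from line to line and depend only on $M$, $v$ and the smoother in Section 5. Define
$$
A(\lambda)=\int_0^1|\lambda'|^{2/3}v^{4/3}\,dt,\qquad
u(\rho,\lambda)=\left(\frac{4\rho^5}{15A(\lambda)^{3/2}}\right)^{1/2}, \tag{2}
$$
with $u=\infty$ when $A(\lambda)=0$. For $\alpha+\beta<1$, let $\rho_*(\lambda)$ be given by (1) with $\lambda_0=\lambda$. When $A(\lambda)>0$, it solves $u(\rho,\lambda)=z_\alpha+z_\beta$.

A kernel $G\in L_2([0,1]^2)$ is identified with its integral operator, whose operator and Hilbert–Schmidt norms are $\|G\|_{op}$ and $\|G\|_{HS}$. Given a known function $g$, put $f=\lambda-g$ and $Z(t)=\Lambda_n(t)-\int_0^tg$. For symmetric $G$, define the statistic
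$$
Q(G)=2\int_0^1\!\!\int_0^tG(s,t)\,dZ(s)\,dZ(t)
=\langle f,Gf\rangle+\frac{2}{\sqrt n}\int Gf\,d(W\circ L)+\frac1n I_2(G). \tag{3}
$$
The middle term has variance at most $C\|Gf\|^2/n$. The double Wiener integral $I_2(G)$ equals $\sum_j\theta_j(N_j^2-1)$, where the $N_j$ are independent standard normal and the $\theta_j$ are the eigenvalues of $\sqrt{v(s)}\,G(s,t)\sqrt{v(t)}$. Its variance is $2\iint G(s,t)^2v(s)v(t)\,ds\,dt$.

Finally, let
$$
\varphi(s)=\tfrac12|s|(1-|s|)_+^3,\qquad \kappa(s)=3(1-|s|)_+(1-2|s|),
$$
and put $\varphi_h(s)=h\varphi(s/h)$ and $\kappa_h(s)=h^{-1}\kappa(s/h)$. Direct computation gives
$$
\varphi_h''=\delta_0-\kappa_h,\qquad \int\varphi_h=\frac{h^2}{20},\qquad \int\kappa^2=\frac{12}{5}. \tag{4}
$$

## 3. Optimal kernel and least favorable process

If $\lambda_0$ is linear with slope $-K$, then $\lambda_0+f$ is nonincreasing exactly when $f(t)-Kt$ is. This section treats that local constraint.

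### 3.1. A quadratic inequality

For $F$ of bounded variation and compact support, integration by parts and (4) give
$$
\langle F,\kappa_h*F\rangle-\|F\|^2=\iint\varphi_h(s-t)\,dF(s)\,dF(t). \tag{5}
$$

**Proposition 3.1.** *Let $J$ be an interval of length $\ell$, let $K\ge0$, and let $f$ be a bounded function such that $f(t)-Kt$ is nonincreasing on $J$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and vanish outside $J$, with $h|\chi'|\le\epsilon\le1$. Then, with an absolute constant $C$,*
$$
\|\chi f\|^2\le\langle\chi f,\kappa_h*(\chi f)\rangle+\frac{K^2h^2\ell}{20}+C\epsilon\Big(K^2h^2\ell+\int_Jf^2\Big). \tag{6}
$$

*Proof.* Put $F=\chi f$ and $a=K\chi+\chi'f$. The measure $d\nu=a\,dt-dF$ is nonnegative, so $\iint\varphi_h(s-t)\,d\nu(s)\,d\nu(t)\ge0$. Expanding this, integrating the cross term by parts and using (5), we get
$$
\|F\|^2\le\langle F,\kappa_h*F\rangle+2\langle F,\varphi_h'*a\rangle+\langle a,\varphi_h*a\rangle .
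$$
Write $x=Kh\sqrt\ell$ and $y^2=\int_Jf^2$. By Young's inequality,
$$
\langle a,\varphi_h*a\rangle\le\frac{h^2}{20}\|a\|^2\le\frac{(x+\epsilon y)^2}{20},
$$
$$
\|\varphi_h'*a\|\le K\|\varphi_h\|_1\|\chi'\|+\|\varphi_h'\|_1\|\chi'f\|\le C\epsilon(x+y).
$$
Since $\|F\|\le y$, the result follows. ∎

### 3.2. A process that attains the bound

Taking expectations in (6) over a long interval, one sees that a bounded stationary perturbation with $K=1$ and covariance $\gamma$ satisfies $\gamma(0)\le\int\kappa\gamma+1/20$. Its detectability will be measured by $\int\gamma^2$. The Cauchy–Schwarz inequality then suggests that a least favorable perturbation should have $\gamma=\kappa/12$. The next theorem shows that one exists.

**Theorem 3.2.** *There is a stationary process $X$ on $\mathbb R$, with values in $[-1,2]$, such that $X(t)-t$ is nonincreasing, $\mathbb EX(t)=0$, and*
$$
\mathbb E[X(0)X(s)]=\tfrac1{12}\kappa(s)=\tfrac14(1-|s|)_+(1-2|s|).
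$$

*Proof.* We construct two processes whose covariances have the right form except for one parameter, and then mix them.

*Construction.* A right-continuous process $Y$ increases at unit speed between renewal times. Suppose a renewal leaves it at $e\in[0,1]$. The time $T\in[1,2]$ to the next renewal satisfies
$$
\mathbb P_e(T>r)=\frac{2-r}{r+e},\qquad 1\le r\le2 .
$$
Thus $T$ has an atom $e/(1+e)$ at $1$ and density $(2+e)/(r+e)^2$ on $(1,2)$. The next renewal leaves $Y$ at a point $e'$. If $T=1$, then $e'=0$. If $T>1$, put
$$
p=\frac{(2-T)(T+e)}{2+e}\in[0,2/3].
$$
In version I we take $e'=p$. In version II we take $e'=1$ with probability $p$, and $e'=0$ otherwise. In both versions $0\le Y\le3$, the downward jump $D=e+T-e'$ is nonnegative, and
$$
\mathbb E_e[e';\,T\in dr]=\mathbb P_e(T>r)\,dr\quad\text{on }[1,\infty). \tag{7}
$$

*The mean after a renewal.* Let $y_e(s)$ be the expectation of $Y(s)$ after a renewal at time $0$ with value $e$. We claim that
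$$
y_e(s)=e+s\quad(0\le s<1),\qquad y_e(s)=1\quad(s\ge1). \tag{8}
$$
The first part is clear. For $1\le s<2$ there is at most one renewal in $(0,s]$, so by (7),
$$
\begin{aligned}
y_e(s)&=(e+s)\mathbb P_e(T>s)+\mathbb E_e[e';T\le s]+\mathbb E_e(s-T)_+\\
&=(2-s)+\int_1^s\mathbb P_e(T>r)\,dr+\int_1^s\mathbb P_e(T\le r)\,dr=1.
\end{aligned}
$$
For $s\ge2$ we have $y_e(s)=\mathbb E_e\,y_{e'}(s-T)$. By induction on $\lfloor s\rfloor$,
$$
y_e(s)-1=\mathbb E_e[e';T>s-1]-\mathbb E_e\big(T-(s-1)\big)_+ .
$$
Both terms equal $\int_{s-1}^\infty\mathbb P_e(T>r)\,dr$, which proves (8).

*The covariance.* The chain $e\mapsto e'$ is Feller on $[0,1]$, so it has an invariant law. Let $\mathbb E^0$ refer to the chain started from this law, and note that $\mathbb E^0D=\mathbb E^0T$. Palm inversion [1, Chapter 1] gives a time-stationary version of $Y$. Put $X=Y-1$ and $\gamma(s)=\mathbb E[X(0)X(s)]$.

The first renewal after time $0$ occurs by time $2$. Conditioning on the path up to that renewal and using (8), we find $\mathbb EX=0$ and $\gamma(s)=0$ for $s\ge3$.

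For $0\le s_1<s_2$, the increment $X(-s_1)-X(-s_2)$ equals $s_2-s_1$ minus the sum of the jumps in $(-s_2,-s_1]$. Multiplying by $X(0)$ and applying Campbell's formula gives
$$
\gamma(s_2)-\gamma(s_1)=\frac1{\mathbb E^0T}\int_{s_1}^{s_2}\mathbb E^0\big[D\,(y_{e'}(s)-1)\big]\,ds .
$$
Let $z=\mathbb E^0[De']/\mathbb E^0T$. By (8), $\gamma'(s)=z+s-1$ on $(0,1)$ and $\gamma'=0$ on $(1,\infty)$. Hence
$$
\gamma(s)=\tfrac12(1-|s|)_+^2-z\,(1-|s|)_+ . \tag{9}
$$
This equals $\kappa/12$ when $z=1/4$.

*The value of $z$.* From (7), $\mathbb E_e[(e+T)e']=\int_1^2(2-r)\,dr=1/2$ and $\mathbb E_eT=1+\mathbb E_ee'$. Therefore
$$
z=\frac{1/2-\mathbb E^0[e^2]}{1+\bar e},\qquad \bar e=\mathbb E^0e .
$$
Moreover, $\mathbb E_ee'=\int_1^2(2-r)/(r+e)\,dr$ lies between $3\log(3/2)-1>1/5$ and $2\log2-1<2/5$. So $1/5<\bar e<2/5$ in both versions.

In version II we have $\mathbb E^0[e^2]=\bar e$, and hence $z<(3/10)/(6/5)=1/4$.

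In version I,
$$
\mathbb E_e[e'^2]=\int_1^2\frac{(2-r)^2}{2+e}\,dr=\frac1{3(2+e)}\le\frac16-\frac e{18},
$$
by convexity on $[0,1]$. Hence $z\ge(1/3+\bar e/18)/(1+\bar e)>16/63>1/4$.

Since (9) is affine in $z$, a suitable mixture of the two laws has all the required properties. ∎

**Remark 3.3.** The jump measure $dt-dX$ has reduced second moment measure
$$
\tfrac32\delta_0+\tfrac14(\delta_{-1}+\delta_1)+1_{\{|s|>1\}}\,ds .
$$
This is the "step plus delta" form that Torquato and Stillinger [23] use for sphere packings. The relation between Proposition 3.1 and Theorem 3.2 resembles the duality between their bound and that of [7]. Renewal processes were used to realize hard-core pair correlations by Costin and Lebowitz [8]. In those works all atoms have the same mass, whereas our construction relies on random masses coupled to the spacings.

## 4. Testing

For $\lambda_0\in\mathcal M$, $0<\alpha<1$ and $\rho>0$, define the minimax power
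$$
\pi_n(\rho)=\sup_{\psi:\ \mathbb E_{\lambda_0}\psi\le\alpha}\ \inf\big\{\mathbb E_\lambda\psi:\ \lambda\in\mathcal M,\ \|\lambda-\lambda_0\|\ge\rho n^{-2/5}\big\}.
$$

**Theorem 4.1.** *Assume (A1), and let $u$ be defined in (2). For every $\lambda_0\in\mathcal M$ and $\rho>0$,*
$$
\lim_{n\to\infty}\pi_n(\rho)=\Phi\big(u(\rho,\lambda_0)-z_\alpha\big).
$$

The optimal statistic is essentially $Q(G)$ with $G(s,t)=\kappa_{h(t)}(s-t)$, where $h(t)$ is proportional to $(v(t)/|\lambda_0'(t)|)^{2/3}n^{-2/5}$. This bandwidth is much smaller than both the estimation bandwidth $n^{-1/5}$ and the step length $n^{-1/3}$ of the Grenander-type estimator. Jumps, other irregular parts of $\lambda_0$ and the boundaries require a correction. We define the statistic for a general center $g\in\mathcal M$, as this is needed in Section 5.

**Blocks.** Let $\epsilon=\epsilon_n\to0$ be integer powers of $1/8$ with $\epsilon_n=n^{-o(1)}$. Let $\ell$ be the power of $2$ in $[\epsilon^{-3}n^{-2/5},2\epsilon^{-3}n^{-2/5})$, and cut $[0,1]$ into blocks $J$ of length $\ell$. For each block:

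- $-K_J$ is the slope of the chord of $g$ over $J$, and $\bar K_J=K_J\vee\epsilon$;
- $r_J$ is the supremum distance on $J$ between $g$ and this chord;
- $v_J$ is the value of $v$ at the left end point.

Call $J$ *good* if $K_J\le1/\epsilon$ and $r_J\le\epsilon^2n^{-2/5}$. Call $g$ *regular* if the other blocks have total length at most $(M+1)\epsilon$.

**The main kernel.** For $c\in[\epsilon^{1/6},\epsilon^{-1/6}]$, put
$$
h_J=c\,n^{-2/5}\Big(\frac{v_J}{\bar K_J}\Big)^{2/3},\qquad
\chi_J(t)=1\wedge\frac{\operatorname{dist}(t,\mathbb R\setminus J)}{\epsilon\ell},\qquad
A_n=\sum_{J\text{ good}}\ell\,\bar K_J^{2/3}v_J^{4/3},
$$
$$
G_1(s,t)=\sum_{J\text{ good}}\chi_J(s)\chi_J(t)\,\kappa_{h_J}(s-t).
$$
For large $n$ and good $J$, both $n^{2/5}h_J$ and $n^{2/5}\bar K_Jh_J$ lie in $[\epsilon,1/\epsilon]$. Consequently,
$$
h_J\le\epsilon^2\ell,\qquad h_J|\chi_J'|\le\epsilon,\qquad r_J\le\epsilon\bar K_Jh_J. \tag{10}
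$$
Since $\sum_J\ell K_J\le M$, a regular $g$ has $\epsilon^{2/3}/C\le A_n\le C$.

**The correction.** Let $B$ be the union of the blocks that are not good and the two end intervals of length $\epsilon\ell$ of each good block. For regular $g$ we have $|B|\le C\epsilon$.

Extend members of $\mathcal M$ by $M$ to the left of $0$ and by $0$ to the right of $1$. For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right neighbors of the same length, and let $\omega_I$ be the oscillation of $g$ on $I^-\cup I\cup I^+$. Cut $B$ into dyadic intervals of length $\ell_0=\epsilon^{11/3}\ell$. As in [3], keep halving each interval $I$ as long as $|I|\omega_I^2>n^{-6/5}$. With $\mathcal S$ the resulting partition of $B$, put
$$
G_2=3\sum_{I\in\mathcal S}(P_{I^-}+P_{I^+}),\qquad G=G_1+G_2 .
$$
Here $P_I$ is the orthogonal projection on the span of $1_I$, and $P_I=0$ if $I$ lies outside $[0,1]$. Finally, let
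$$
m_n=\frac{c^2A_n}{20}\,n^{-4/5},\qquad s_n^2=\frac2{n^2}\iint G_1(s,t)^2v(s)v(t)\,ds\,dt .
$$

**Proposition 4.2.** *The following hold uniformly over regular $g\in\mathcal M$, over $c\in[\epsilon^{1/6},\epsilon^{-1/6}]$ and over $\lambda\in\mathcal M$, with $f=\lambda-g$.*

*(i) $\|f\|^2\le\langle f,Gf\rangle+m_n+C\epsilon\|f\|^2+C\epsilon^{1/3}n^{-4/5}$.*

*(ii) $\|G_1\|_{op}\le C$, $\|G_2\|_{op}\le C\log n$, $\|G_2\|_{HS}^2\le C\epsilon^{1/3}n^{2/5}$, and*
$$
s_n^2=(1+o(1))\,\frac{24A_n}{5c}\,n^{-8/5}.
$$

*(iii) $Q(G)=\langle f,Gf\rangle+s_n\xi_n+\Delta_n$, where $\xi_n\xrightarrow{d}N(0,1)$ and $\mathbb E|\Delta_n|\le C(\epsilon\|f\|^2+\epsilon^{1/6}n^{-4/5})$.*

Put $\eta=\epsilon^{1/7}$. By (i), (iii) and Markov's inequality,
$$
(1-\eta)\|f\|^2\le Q(G)+m_n-s_n\xi_n+\eta n^{-4/5} \tag{11}
$$
with probability tending to one, with the same uniformity.

For the lower bound we place independent copies of the process of Theorem 3.2 on the blocks. Write $\langle f,\tilde f\rangle_*=n\int f\tilde f/v$.

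**Proposition 4.3.** *Let $\lambda_0\in\mathcal M$ with $A(\lambda_0)>0$, let $\rho>0$, and put $u=u(\rho,\lambda_0)$. For large $n$ there is a random function $f=\sum_Jf_J$ with the following properties.*

*(i) There are at most $n^{2/5}$ terms $f_J$. They are independent, have mean zero and disjoint supports, and satisfy $\langle f_J,f_J\rangle_*\le n^{-1/6}$.*

*(ii) $\lambda_0+f\in\mathcal M$, and $n^{2/5}\|f\|\to\rho$ in probability.*

*(iii) If $\bar{\mathbb P}$ is the mixture of the laws $\mathbb P_{\lambda_0+f}$, then $\log(d\bar{\mathbb P}/d\mathbb P_{\lambda_0})\xrightarrow{d}N(-u^2/2,u^2)$ under $\mathbb P_{\lambda_0}$.*

Both propositions are proved in Section 7. By (iii) and Le Cam's lemmas [24, Chapter 6], $\bar{\mathbb P}$ and $\mathbb P_{\lambda_0}$ are mutually contiguous. With the Neyman–Pearson lemma, it follows that for any tests $\psi_n$,
$$
\limsup\mathbb E_{\lambda_0}\psi_n\le\alpha\ \Longrightarrow\ \limsup\bar{\mathbb E}\psi_n\le\Phi(u-z_\alpha), \tag{12}
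$$
and that the same holds with the two measures interchanged.

*Proof of Theorem 4.1.* Take $g=\lambda_0$, write $A=A(\lambda_0)$, and let $J(t)$ be the block containing $t$. At every point where $\lambda_0$ is differentiable, $K_{J(t)}\to|\lambda_0'(t)|$ and $r_{J(t)}/\ell\to0$ as $\ell\to0$. For fixed $\epsilon$, the blocks with $r_J>\epsilon^2n^{-2/5}$ therefore have total length tending to zero. Those with $K_J>1/\epsilon$ have total length at most $M\epsilon$. So if $\epsilon_n\to0$ slowly enough,
$$
\lambda_0\text{ is regular for large }n,\qquad\text{and}\qquad A_n\to A. \tag{13}
$$
The second statement holds because the integrand of $A_n$ converges in measure and is bounded in $L_{3/2}$.

Suppose $A>0$, and choose $c=2\rho/\sqrt A$. Then $n^{4/5}m_n\to\rho^2/5$ and $n^{4/5}s_n\to s$, where $s^2=12A^{3/2}/(5\rho)$. Reject when $Q(G)$ exceeds its upper $\alpha$-quantile $q_n$ under $\lambda_0$. By Proposition 4.2(iii), $n^{4/5}q_n\to z_\alpha s$. By (11), uniformly over the alternatives,
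$$
n^{4/5}Q(G)\ge\tfrac45\rho^2+s\xi_n+o_P(1).
$$
Since $(4\rho^2/5)^2/s^2=4\rho^5/(15A^{3/2})$, we obtain $\liminf\pi_n(\rho)\ge\Phi(u(\rho,\lambda_0)-z_\alpha)$.

If $A=0$, take $c=1$. Then $m_n$, $s_n$ and $q_n$ are all $o(n^{-4/5})$, and the power tends to one.

For the converse when $A>0$, apply Proposition 4.3 with some $\rho'>\rho$. With probability tending to one, $\lambda_0+f$ is one of the alternatives in the definition of $\pi_n(\rho)$. Hence (12) gives $\limsup\pi_n(\rho)\le\Phi(u(\rho',\lambda_0)-z_\alpha)$. Now let $\rho'\downarrow\rho$. ∎

**Remark 4.4.** When $v=\sigma^2$, Hölder's inequality gives $A(\lambda_0)^{3/2}\le\sigma^4M$, with equality for $\lambda_0(t)=M(1-t)$. The linear function is thus the hardest fixed null hypothesis. For it, $\alpha=\beta=0.05$ gives a critical distance of about $2.10\,(\sigma^4M/n^2)^{1/5}$.

## 5. Smoothed Grenander-type estimator

Let $b\asymp n^{-1/5}$, and let $\mathcal K(t,s)=k_b^{(t)}(t-s)$ be the boundary corrected kernel of [19]. We use only three of its properties: it vanishes for $|t-s|>b$, it reproduces linear functions, and its supremum and total variation in $s$ are at most $C/b$. In particular, $\|\mathcal K\|_{op}\le C$ and $\|\mathcal K\|_{HS}^2\le C/b$. With $\tilde\Lambda_n$ the least concave majorant of $\Lambda_n$, the smoothed Grenander-type estimator is
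$$
\tilde\lambda_n^{SG}(t)=\int_0^1\mathcal K(t,s)\,d\tilde\Lambda_n(s).
$$
A statistic $R_n\ge0$ is an *honest error bound* for an estimator $\hat\lambda_n$ if
$$
\liminf_{n\to\infty}\ \inf_{\lambda\in\mathcal M}\mathbb P_\lambda\big(\|\hat\lambda_n-\lambda\|\le R_n\big)\ge1-\alpha .
$$

**Theorem 5.1.** *Assume (A1), and let $\alpha,\beta>0$ with $\alpha+\beta<1$.*

*(i) Let $R_n$ be an honest error bound for any estimator $\hat\lambda_n$. Let $\lambda\in\mathcal M$ be such that $\|\hat\lambda_n-\lambda\|=O_P(n^{-2/5})$ under $\mathbb P_\lambda$. Then for all $\rho>0$,*
$$
\limsup_{n\to\infty}\mathbb P_\lambda\Big(R_n^2\le\|\hat\lambda_n-\lambda\|^2+\rho^2n^{-4/5}\Big)\le\Phi\big(u(\rho,\lambda)-z_\alpha\big).
$$
*The right hand side is smaller than $1-\beta$ when $\rho<\rho_*(\lambda)$.*

*(ii) There is an honest error bound $R_n$ for $\tilde\lambda_n^{SG}$ such that, for every $\lambda$ satisfying (A2), $R_n=O_P(n^{-2/5})$ and*
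$$
\lim_{n\to\infty}\mathbb P_\lambda\Big(R_n^2\le\|\tilde\lambda_n^{SG}-\lambda\|^2+\rho_*(\lambda)^2n^{-4/5}\Big)=1-\beta .
$$

Thus smoothness makes the bound small, but plays no role in its validity.

*Proof of (i).* We may assume $A(\lambda)>0$. Apply Proposition 4.3 with $\lambda_0=\lambda$ and $\rho'>\rho$, and put $w=\hat\lambda_n-\lambda$. We first show that no estimator can correlate with $f$.

Suppose that $f$ is drawn independently of data from $\mathbb P_\lambda$. Given $w$, the terms $\langle w,f_J\rangle$ are independent and centered, with squares at most $Cn^{-7/6}\int_Jw^2$. By Hoeffding's inequality, the event
$$
\big\{|\langle w,f\rangle|>n^{-9/20}\|w\|\big\}
$$
has probability at most $2\exp(-n^{8/30}/C)$.

Now let the data come from $\mathbb P_{\lambda+f}$. The density of this joint law with respect to the previous one has second moment $\mathbb E\exp\langle f,f\rangle_*\le\exp(n^{7/30})$. By the Cauchy–Schwarz inequality, the probability of the event still tends to zero. By contiguity, $\|w\|=O_P(n^{-2/5})$ also remains true. Hence, under the joint law,
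$$
\|\hat\lambda_n-(\lambda+f)\|^2=\|w\|^2+\rho'^2n^{-4/5}+o_P(n^{-4/5}).
$$
Honesty now implies $\limsup\bar{\mathbb P}(R_n^2\le\|w\|^2+\rho^2n^{-4/5})\le\alpha$. Apply (12) with the measures interchanged, and let $\rho'\downarrow\rho$. ∎

*Proof of (ii). Construction.* Let $\delta=1/\log n$ and let $\tilde W$ be an independent Brownian motion. The processes
$$
\Lambda^{(1)}=\Lambda_n-(n\delta)^{-1/2}\tilde W\circ L,\qquad
\Lambda^{(2)}=\Lambda_n+(\delta/n)^{1/2}\tilde W\circ L
$$
are independent. They satisfy (A1) with $n$ replaced by $n\delta/(1+\delta)$ and by $n_2=n/(1+\delta)\sim n$, respectively.

Form the histogram of $d\Lambda^{(1)}$ with $\lceil n^{1/5}\rceil$ equal bins. Interpolate linearly between the bin midpoints, and extrapolate linearly at the two ends. Let $g$ be this polygon if it is a regular member of $\mathcal M$, and let $g=0$ otherwise, so that $g$ is always regular.

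We use the construction of Section 4 with this $g$, the data $\Lambda^{(2)}$ and sample size $n_2$, taking
$$
\epsilon\asymp(\log n)^{-15},\qquad c=\big(120(z_\alpha+z_\beta)^2/A_n\big)^{1/5}.
$$
The bounds on $A_n$ show that $c\in[\epsilon^{1/6},\epsilon^{-1/6}]$ for large $n$. Put $f=\lambda-g$ and
$$
U=(1-\eta)^{-1}\big\{Q(G)+m_{n_2}+z_\alpha s_{n_2}+\eta n_2^{-4/5}\big\}.
$$
Let $\bar\lambda(t)=\int\mathcal K(t,s)\,d\Lambda^{(2)}(s)$ and $d_0=\mathcal Kg-g$, and define
$$
V=\int d_0\,dZ+Q\big(\tfrac12(\mathcal K+\mathcal K^*)\big),
$$
$$
S=\|\bar\lambda-g\|^2-2V+(1+\eta)U+\eta\big(\|d_0\|^2+n^{-4/5}\big).
$$
The error bound is
$$
R_n=\sqrt{S_+}+\|\tilde\lambda_n^{SG}-\bar\lambda\|.
$$

*Honesty.* Condition on $g$. Both $V$ and $\langle\bar\lambda-g,f\rangle$ have mean $\langle d_0+\mathcal Kf,f\rangle$. By (3), their standard deviations are at most
$$
C\big\{n^{-1/2}(\|d_0\|+\|f\|)+n^{-9/10}\big\}\le Cn^{-1/10}\big(\|d_0\|^2+\|f\|^2+n^{-4/5}\big).
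$$
Since $\bar\lambda-\lambda=(\bar\lambda-g)-f$, it follows that
$$
\Big|\,\|\bar\lambda-\lambda\|^2-\big(\|\bar\lambda-g\|^2-2V+\|f\|^2\big)\Big|\le\eta\big(\|d_0\|^2+\|f\|^2+n^{-4/5}\big) \tag{14}
$$
with probability tending to one, uniformly in $g$ and $\lambda\in\mathcal M$. By (11), $\|f\|^2\le U$ with probability at least $1-\alpha-o(1)$, also uniformly. On the intersection of these events $\|\bar\lambda-\lambda\|^2\le S$, and hence $\|\tilde\lambda_n^{SG}-\lambda\|\le R_n$.

*Size under (A2).* The histogram heights differ from the values of $\lambda$ at the midpoints by $O_P(n^{-2/5}\log n)$, uniformly over the bins. So the polygon and its derivative have supremum errors $O_P(n^{-2/5}\log n)$ and $O_P(n^{-1/5}\log n)$. With probability tending to one, the polygon therefore lies in $\mathcal M$ and all blocks are good. Thus
$$
\|f\|_\infty+\|d_0\|=O_P(n^{-2/5}\log n),\qquad \|f'\|_\infty=O_P(n^{-1/5}\log n),\qquad A_n\xrightarrow{P}A(\lambda).
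$$
Apply (5) to each $\chi_Jf$, and note that $0\le\langle f,G_2f\rangle\le6|B|\,\|f\|_\infty^2$. This gives
$$
\big|\langle f,Gf\rangle-\|f\|^2\big|\le\max_J\big(h_J\|f'\|_\infty+\epsilon\|f\|_\infty\big)^2+7|B|\,\|f\|_\infty^2=o_P(n^{-4/5}).
$$
Since $\eta(\log n)^2\to0$, Proposition 4.2(iii) and (14) yield
$$
S=\|\bar\lambda-\lambda\|^2+m_{n_2}+s_{n_2}(z_\alpha+\xi_{n_2})+o_P(n^{-4/5}). \tag{15}
$$
By the choice of $c$, in probability,
$$
n^{4/5}m_{n_2}\to\frac{\rho_*^2}5,\qquad n^{4/5}s_{n_2}\to s=\frac{4\rho_*^2}{5(z_\alpha+z_\beta)} .
$$

It remains to replace $\bar\lambda$ by $\tilde\lambda_n^{SG}$. A crude Kiefer–Wolfowitz bound suffices. On a maximal interval where $\tilde\Lambda_n>\Lambda_n$, the function $\tilde\Lambda_n$ is a chord of $\Lambda_n$. If the interval has length $d$, Hölder continuity of $W\circ L$ shows that the noise contributes at most $O_P(n^{-1/2})d^{2/5}$ to $\tilde\Lambda_n-\Lambda_n$, uniformly over such intervals. The contribution of $\Lambda$ is nonpositive, and is at most $-d^2\inf|\lambda'|/8$ at the midpoint. Hence $d^{8/5}=O_P(n^{-1/2})$ and $\sup|\tilde\Lambda_n-\Lambda_n|=O_P(n^{-5/8})$. Integration by parts gives
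$$
\|\tilde\lambda_n^{SG}-\bar\lambda\|=O_P(b^{-1}n^{-5/8})+O_P\big(\sqrt{\delta/(nb)}\big)=o_P(n^{-2/5}).
$$
The usual bias and variance bounds give $\|\bar\lambda-\lambda\|=O_P(n^{-2/5})$. Writing $E_n=\|\tilde\lambda_n^{SG}-\lambda\|^2$, we conclude from (15) that
$$
n^{4/5}(R_n^2-E_n)=\max\big\{\rho_*^2+s(\xi_{n_2}-z_\beta),\,-n^{4/5}E_n\big\}+o_P(1).
$$
As $\rho_*>0$, both assertions follow. ∎

## 6. Regression and density models

**Theorem 6.1.** *The conclusion of Theorem 4.1 holds in the following two models.*

*(i) We observe $Y_i=\lambda(i/n)+\sigma N_i$ for $i=1,\dots,n$, with independent standard normal $N_i$ and known $\sigma>0$. Here $v=\sigma^2$ and $\lambda_0\in\mathcal M$ is arbitrary.*

*(ii) We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $\lambda\in\mathcal M$, and the alternatives are densities. Here $v=\lambda_0$, where $\lambda_0$ is any nonincreasing density with $\lambda_0(1)>0$ and $\lambda_0(0)<M$.*

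*Proof of (i).* Interpolating the partial sums by independent Brownian bridges produces model (A1) with signal $\lambda^{(n)}(t)=\lambda(\lceil nt\rceil/n)$. This function belongs to $\mathcal M$, and $\|\lambda^{(n)}-\lambda\|^2\le M^2/n$. Under the null hypothesis $\langle f,Gf\rangle=O(n^{-1}\log n)$, and distances under the alternative change by $o(n^{-2/5})$. So the test of Section 4, calibrated under $\lambda_0^{(n)}$, has the same limiting minimax power.

For the converse, use the prior of Section 7.2 with $\langle f,\tilde f\rangle_*=\sigma^{-2}\sum_if(i/n)\tilde f(i/n)$. Estimate (16) is pointwise, $\kappa$ is Lipschitz, and $\min_Jnh_J\to\infty$. Hence the sums have the same limits as the integrals, and the proof is unchanged.

*Proof of (ii).* The function $v=\lambda_0$ is bounded away from zero and infinity, and oscillates by at most $\ell/\epsilon\to0$ on good blocks. Nothing else about $v$ is used in (13), in Proposition 4.2(i)–(ii), or in the construction of the prior.

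*The test.* With $dZ_i=\delta_{X_i}-\lambda_0\,dt$, use
$$
Q(G)=\frac1{n(n-1)}\sum_{i\ne j}\iint G\,dZ_i\,dZ_j .
$$
Its mean is $\langle f,Gf\rangle$. In its Hoeffding decomposition, the linear part has variance at most $4M\|Gf\|^2/n$. The degenerate part belonging to $G_k$ has variance at most $C\|G_k\|_{HS}^2/n^2$, for $k=1,2$. Let $s_n\xi_n$ be the degenerate part for $G_1$. Then $\xi_n=O_P(1)$ uniformly, and the bound on $\Delta_n$ in Proposition 4.2(iii) remains true, as does (11). In particular, the power tends to one uniformly over $\|f\|\ge n^{-1/3}$.

It suffices to prove $\xi_n\xrightarrow{d}N(0,1)$ along any sequence with $\|f\|\le n^{-1/3}$. By Theorem 1 of Hall [16], a degenerate U-statistic with kernel $H=H_n$ is asymptotically normal if
$$
\mathbb E\,\Gamma(X_1,X_2)^2+n^{-1}\mathbb EH^4=o\big((\mathbb EH^2)^2\big),\qquad \Gamma(x,y)=\mathbb E[H(X_1,x)H(X_1,y)].
$$
The dependence of the law of $X_1$ on $n$ is removed by the quantile transform. Our $H$ differs from $G_1$ by a bounded function, and $\sup_s\int G_1(s,t)^2dt\le Cn^{2/5}/\epsilon$. Therefore
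$$
\mathbb EH^2=\tfrac12n^2s_n^2+O\big(1+\|f\|n^{2/5}/\epsilon\big)\sim\tfrac12n^2s_n^2=n^{2/5+o(1)}.
$$
Also $\mathbb EH^4\le n^{6/5+o(1)}$, and $\mathbb E\Gamma^2\le C\,\mathbb EH^2$ because $\|G_1\|_{op}\le C$. So Hall's condition holds, and $\xi_n$ has limiting variance one.

*The converse.* Take $f$ from Section 7.2, and consider a Poisson process with intensity $n'(\lambda_0+f)$, where $n'=n+n^{2/3}$. By independence of the blocks, $\int f=O_P(n^{-3/5+o(1)})$. With probability tending to one the process has at least $n$ points. These are i.i.d. with density $(\lambda_0+f)/(1+\int f)$, which lies in $\mathcal M$ and is at distance $(\rho'+o_P(1))n^{-2/5}$ from $\lambda_0$ when the prior is built for $\rho'$. So it suffices to prove Proposition 4.3(iii) for the Poisson process.

For this we verify (17), with $n'$ in the definition of $\langle\cdot,\cdot\rangle_*$ and $\zeta=n^{-1/6}$. The first part is the standard identity for Poisson likelihood ratios. For the second, let $\tilde N$ be the compensated process under the null hypothesis, and put
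$$
Z(f_J)=\int\frac{f_J}{\lambda_0}\,d\tilde N,\qquad Z'=\int\log\Big(1+\frac{f_J}{\lambda_0}\Big)\,d\tilde N .
$$
The likelihood ratio is $\mathcal E(f_J)=\exp(Z'+O(\zeta))$. Because $\|f_J\|_\infty^2\le\zeta$, both $Z'/\sqrt\zeta$ and $(Z'-Z(f_J))/\zeta$ are compensated Poisson integrals with bounded integrands and bounded variances. They therefore have bounded exponential moments of every fixed order, and a Taylor expansion gives the second part of (17). ∎

**Remark 6.2.** The argument is specific to $p=2$, where both the distance and the detectability of a stationary perturbation are functions of its covariance. We do not obtain exact constants for other $L_p$-distances. Theorem 5.1 is proved only in model (A1).

## 7. Auxiliary results and proofs

### 7.1. Proof of Proposition 4.2

*The size of $\mathcal S$.* Over all dyadic intervals of a given length $d$, we have $\sum_I\omega_I\le3M$. So at most $3Md^{1/2}n^{3/5}$ of them are halved. Summing over dyadic $d\le\ell_0\asymp\epsilon^{2/3}n^{-2/5}$ gives
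$$
\#\mathcal S\le|B|/\ell_0+C\ell_0^{1/2}n^{3/5}\le C\epsilon^{1/3}n^{2/5}.
$$
No interval shorter than $n^{-6/5}/M^2$ is halved, so only $O(\log n)$ different lengths occur.

*Part (i).* On a good block, apply Proposition 3.1 to $\lambda$ minus the chord of $g$, with $K=\bar K_J$. By (10), this function differs from $f$ by at most $\epsilon\bar K_Jh_J$. Convolution with $\kappa_h$ has norm at most $\|\kappa\|_1$, so (6) also holds for $f$, with a larger $C$. Since $\sum_J\bar K_J^2h_J^2\ell=20m_n$, summation gives
$$
\int_{[0,1]\setminus B}f^2\le\langle f,G_1f\rangle+m_n+C\epsilon(m_n+\|f\|^2),
$$
where $\epsilon m_n\le C\epsilon^{2/3}n^{-4/5}$.

Next let $\bar f_I$ be the average of $f$ over $I$, and recall that $f=0$ outside $[0,1]$. Monotonicity of $\lambda$ gives
$$
\bar f_{I^+}-\omega_I\le f(t)\le\bar f_{I^-}+\omega_I,\qquad t\in I .
$$
Hence
$$
\int_Bf^2\le3\sum_{I\in\mathcal S}|I|\big(\bar f_{I^-}^2+\bar f_{I^+}^2+\omega_I^2\big)\le\langle f,G_2f\rangle+3n^{-6/5}\#\mathcal S .
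$$
Adding the two bounds proves (i).

*Part (ii).* The blocks are disjoint, so $\|G_1\|_{op}\le\|\kappa\|_1$. Each dyadic interval occurs at most twice in $G_2$, and projections for distinct intervals of equal length are orthogonal. This gives $\|G_2\|_{op}\le C\log n$.

Further, $\operatorname{tr}(P_IP_{I'})$ is $|I|/|I'|$ if $I\subset I'$, and zero for disjoint intervals. Its sum over all dyadic $I'\supset I$ is at most $2$, so $\|G_2\|_{HS}^2\le C\,\#\mathcal S$.

Finally, by (4), (10) and uniform continuity of $v$,
$$
s_n^2=(1+o(1))\,\frac2{n^2}\sum_{J\text{ good}}\frac{12\,\ell v_J^2}{5h_J}=(1+o(1))\,\frac{24A_n}{5c}\,n^{-8/5}.
$$

*Part (iii).* Put $\xi_n=I_2(G_1)/(ns_n)$. This is a weighted sum of independent centered $\chi_1^2$ variables. It has variance one, and its weights are bounded by $C/(ns_n)=n^{-1/5+o(1)}$. The Berry–Esseen theorem gives uniform convergence to $N(0,1)$. By (3) and part (ii), the remaining terms satisfy
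$$
\mathbb E|\Delta_n|\le Cn^{-1/2}\|f\|\log n+C\epsilon^{1/6}n^{-4/5}.
$$
The first term is at most $C\epsilon\|f\|^2+C(\log n)^2/(\epsilon n)$, which completes the proof. ∎

### 7.2. Proof of Proposition 4.3

Use the blocks of Section 4 for $g=\lambda_0$, with $\epsilon_n$ as in (13) and $c=2\rho/\sqrt A$, where $A=A(\lambda_0)$. Sums below run over the good blocks with $K_J\ge\epsilon$. Dropping the other good blocks changes $A_n$ by $O(\epsilon^{2/3})$.

*The prior.* Let $X_J$ be independent copies of the process of Theorem 3.2. For a block $J$ with left end point $a$, define
$$
F_J(x)=\frac{K_Jh_J}{1+2\epsilon}\,\chi_J(x)X_J(x/h_J),\qquad
\tau_J(t)=a+\frac{\lambda_0(a)-\lambda_0(t)}{K_J}.
$$
Put $f_J=F_J\circ\tau_J$ on $J$ and $f_J=0$ elsewhere.

The map $\tau_J$ is nondecreasing and fixes both end points of $J$. By (10) and $|X_J|\le2$, the function $F_J(x)-K_Jx$ is nonincreasing. On $J$ we have
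$$
\lambda_0+f_J=\lambda_0(a)-K_J(\tau_J-a)+F_J\circ\tau_J .
$$
This is nonincreasing and agrees with $\lambda_0$ at both end points. Therefore $\lambda_0+f\in\mathcal M$.

Also $\mathbb Ef_J(t)=0$ exactly, and $\|f_J\|_\infty\le2\epsilon^{-1}n^{-2/5}$. For large $n$, this gives $\langle f_J,f_J\rangle_*\le C\epsilon^{-5}n^{-1/5}\le\zeta:=n^{-1/6}$, which proves (i).

*The distance.* By (10), $|\tau_J(t)-t|\le r_J/K_J\le\epsilon h_J$. Since $\kappa$ is Lipschitz, for $s,t\in J$,
$$
\mathbb E[f_J(s)f_J(t)]=K_J^2h_J^2\Big\{\frac{\chi_J(s)\chi_J(t)}{12}\,\kappa\Big(\frac{s-t}{h_J}\Big)+O(\epsilon)1_{\{|s-t|\le2h_J\}}\Big\}. \tag{16}
$$
Taking $s=t$ gives
$$
n^{4/5}\mathbb E\|f\|^2=(1+o(1))\,n^{4/5}\sum_J\frac{K_J^2h_J^2\ell}4\to\frac{c^2A}4=\rho^2 .
$$
The variance of $\|f\|^2$ is at most $Cn^{2/5}(\zeta/n)^2=o(n^{-8/5})$. This proves (ii).

*The likelihood ratio.* Under $\mathbb P_{\lambda_0}$, the likelihood ratio of a fixed perturbation $f_J$ is
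$$
\mathcal E(f_J)=\exp\big\{Z(f_J)-\tfrac12\langle f_J,f_J\rangle_*\big\},
$$
where $Z(f_J)$ is linear in $f_J$ and centered normal with variance $\langle f_J,f_J\rangle_*\le\zeta$. Thus
$$
\mathbb E_{\lambda_0}[\mathcal E(f_J)\mathcal E(\tilde f_J)]=e^{\langle f_J,\tilde f_J\rangle_*},\qquad
\mathbb E_{\lambda_0}\big|\mathcal E(f_J)-1-Z(f_J)\big|^4\le C\zeta^4. \tag{17}
$$
Let $1+w_J$ be the average of $\mathcal E(f_J)$ over the prior. Then $d\bar{\mathbb P}/d\mathbb P_{\lambda_0}=\prod_J(1+w_J)$, and the $w_J$ are independent and centered. The prior average of $Z(f_J)$ is zero, so Jensen's inequality and (17) give
$$
\sum_J\mathbb E_{\lambda_0}w_J^4\le Cn^{2/5}\zeta^4\to0.
$$
With $\tilde f_J$ an independent copy of $f_J$,
$$
\mathbb E_{\lambda_0}w_J^2=\mathbb Ee^{\langle f_J,\tilde f_J\rangle_*}-1
=\frac{n^2}2\iint\frac{(\mathbb E[f_J(s)f_J(t)])^2}{v(s)v(t)}\,ds\,dt+O(\zeta^3).
$$
Now $n^{2/5}\zeta^3\to0$ and $\int(\kappa/12)^2=1/60$. So (16) yields
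$$
\sum_J\mathbb E_{\lambda_0}w_J^2=(1+o(1))\,\frac{n^2}{120}\sum_J\frac{K_J^4h_J^5\ell}{v_J^2}+o(1)\to\frac{c^5A}{120}=\frac{4\rho^5}{15A^{3/2}}=u^2 .
$$
By Lyapunov's theorem, $\sum_Jw_J\xrightarrow{d}N(0,u^2)$. The fourth moment bound also gives $\sum_Jw_J^2\to u^2$ and $\max_J|w_J|\to0$ in probability. Expanding $\sum_J\log(1+w_J)$ proves (iii). ∎
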